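# ON THE SIZE OF THE ε-ACTIVE SETS IN THE MINIMAX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(X,Y)$ be of class $C^3$, with $X$ in a ball of $E_n$ and $Y$ in an arbitrary compact set $\Omega\subset E_m$. We prove that, after almost any cubic polynomial in $Y$ is added to $f$, the set of $\varepsilon$-maximizers of $f(X,\cdot)$ is covered, for all $X$ at once and all small $\varepsilon$, by $\varepsilon^{-\beta}$ balls of radius $\sqrt\varepsilon$. Here $\beta=\sqrt{2n}/6+O(n^{1/3})$ depends neither on $m$ nor on $\Omega$. The leading term is attained on a cube by an open set of functions $f$. For $f\in C^4$, quartic perturbations and interior maxima, the sharp leading term is $(6n)^{1/3}/4$. These exponents bound the number of evaluations of $f$ and its gradient in a version of $\varepsilon$-steepest descent.

**§ 1.** Let $\Omega\subset E_m$ be a nonempty compact set, let $B\subset E_n$ ($n\ge1$) be a closed ball about the origin, and let $f$ be continuous on $E_n\times E_m$. Put

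$$\varphi(X)=\max_{Y\in\Omega}f(X,Y),\qquad R_\varepsilon(X)=\{Y\in\Omega\mid \varphi(X)-f(X,Y)\le\varepsilon\}.$$

Demyanov's methods [1] for minimizing $\varphi$ have to locate $R_\varepsilon(X)$ at every step. His formula for the second derivative of $\varphi$ needs a nondegeneracy condition at the maximizers, which he regards as mild. Both matters lead to the question of how large $R_\varepsilon(X)$ can be in a typical problem.

Let $N(S,r)$ be the least number of balls of radius $r$ that cover $S$, and put

$$\beta(f)=\limsup_{\varepsilon\to0}\frac{\log\sup_{X\in B}N(R_\varepsilon(X),\sqrt\varepsilon)}{\log(1/\varepsilon)}.$$

Always $0\le\beta\le m/2$. A nondegenerate interior maximizer accounts for a bounded number of balls, so $\beta$ measures the worst degeneracy in the family. Covering numbers of this kind govern the cost of global maximization, where they appear as the cluster effect [2] and the near-optimality dimension [3].

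For a single $X$ the answer is known. After almost any linear perturbation the maximizer is unique and $f$ falls off quadratically from it; this follows from Alexandrov's theorem (cf. [4]). In a family, however, degenerate maxima cannot be removed, and the points $X$ visited by a method depend on the perturbation. Typical interior maxima have been classified for small $n$ [5, 6]. For general $n$, convexity bounds the dimension of the set of exact maximizers by $n$ [7]. For polynomial data there are error bounds whose exponents depend on $m$ and on the degrees [8]. I know of no earlier determination of the typical growth of $\beta$ with $n$.

Let $\mathcal P_D$ be the space of polynomials $p(Y)$ of degree at most $D$ without constant term, with Lebesgue measure.

**Theorem 1.** *Let $f\in C^1$ and $D\ge d\ge2$. For almost every $p\in\mathcal P_D$, the sets $R_\varepsilon(X)$ of the function $f+p$ satisfy*

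$$\limsup_{\varepsilon\to0}\frac{\log\sup_{X\in B}N(R_\varepsilon(X),\varepsilon^{1/d})}{\log(1/\varepsilon)}\le\frac{(d!\,n)^{1/d}}{d}.$$

*In particular, $\beta(f+p)\le\sqrt{2n}/2$.*

The main result improves the last constant by a factor of three.

**Theorem 2.** *Let $\Omega$ be any compact set, $f\in C^3$ and $D\ge3$. For almost every $p\in\mathcal P_D$,*

$$\beta(f+p)\le\frac{\sqrt{2n}}6+\frac{(6n)^{1/3}}3+2n^{1/4}.\tag{1}$$

**Theorem 3.** *Let $n\ge2$, let $k$ be the largest integer with $k(k+3)/2\le n$, and let $\Omega=[0,1]^k$. There is a polynomial $f_0$ such that every $f$ sufficiently close to $f_0$ in $C^3(B\times\Omega)$ satisfies*

$$\beta(f)\ge\frac k6>\frac{\sqrt{2n}}6-\frac5{12}.$$

Thus, to leading order, no compact set of any dimension is worse than a cube. Interior maxima are treated in § 4 and the algorithmic consequence in § 5.

**Remark 1.** Arnold conjectured the same asymptotic value $\sqrt{2n}/6$ for the largest singularity index of oscillatory integrals in generic $n$-parameter families [9]. In both problems it comes from cubic forms. His question concerns critical points of smooth functions. An arbitrary compact set has no such local structure, and the proof below uses no singularity theory.

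**§ 2.** After a homothety and a translation we may assume that $\Omega\subset(0,1)^m$. A set is *$r$-separated* if its points are at mutual distances at least $r$. A point is *$a$-optimal* for a function $F$ on a set if $F\ge\sup F-a$ at that point. A *coordinate projection* $\pi:E_m\to E_k$ retains $k$ of the coordinates. The letters $C,c$ denote positive constants independent of $\varepsilon$, and $\|p\|$ is the Euclidean norm of the coefficients of $p$.

Fix $d\ge2$. Let $H$ be the space of forms of degree $d$ on $E_m$, and put $\nu(k)=\binom{k+d-1}{d}\ge k^d/d!$.

We use Vitushkin's estimate ([10], Ch. 5). If a real algebraic set in $E_m$ has dimension at most $l$, then its part in the unit ball is covered by $C\delta^{-l}$ balls of radius $\delta<1$. Here $C$ depends only on $m$ and on the number and degrees of the equations. The first lemma combines this estimate, used as in [11], with a finite-scale form of the usual argument for singular sets of convex functions [12].

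**Lemma 1.** *There is $C_1=C_1(m,d)$ with the following property. Let $0<\delta<1$ and $1\le k\le m$, and let $F$ be a bounded function on a subset of the unit ball of $E_m$. Let $\mathcal A$ consist of the $A\in H$ for which $F+A$ has a $\delta$-separated set of more than $C_1\delta^{1-k}$ points that are $1$-optimal. Then the part of $\mathcal A$ in any ball of radius $R\ge1$ is covered by $C(m,d,\delta)R^{\dim H-\nu(k)}$ unit balls.*

*Proof.* Consider the compact space of $\delta$-separated tuples of exactly $\lfloor C_1\delta^{1-k}\rfloor+1$ points of the unit ball, and let $S_0$ be such a tuple.

Suppose that for every coordinate projection $\pi:E_m\to E_k$ some nonzero polynomial $q_\pi$ of degree at most $d$ vanishes on $\pi S_0$. Then $S_0$ lies in the common zero set of the $q_\pi\circ\pi$. This set has dimension less than $k$, because none of its projections $\pi$ has interior. For large $C_1$ this contradicts Vitushkin's estimate. Hence there are $\pi$ and $c>0$ such that

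$$\max_{S_0}|q\circ\pi|\ge c\|q\|\qquad(\deg q\le d).\tag{2}$$

Let $A,A'\in\mathcal A$ have $1$-optimal tuples $S,S'$ within distance $\sigma<1$ of $S_0$. Put

$$\Delta=\bigl(A-\sup(F+A)\bigr)-\bigl(A'-\sup(F+A')\bigr).$$

Then $\Delta\ge-1$ on $S$ and $\Delta\le1$ on $S'$. Therefore $|\Delta|\le1+C\sigma\|\Delta\|$ on $S_0$.

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ consists of the constant term and the monomials in $\pi Y$ alone. If $\sigma=\sigma(S_0)$ is small, (2) gives $\|\Delta_1\|\le C(1+\|\Delta_2\|)$. So, among forms with a tuple near $S_0$, fixing $\dim H-\nu(k)$ coefficients to within $1$ fixes the others to within $C$. Finitely many of these neighborhoods, chosen independently of $F$, cover the space of tuples. ∎

We now apply Lemma 1 at many scales around one point.

**Lemma 2.** *Fix $D\ge d$, $C_0\ge1$ and $\eta>0$. Let $g$ be continuous on a compact set $\Omega'\subset[0,1]^m$. Let $0<\varepsilon<1$, let $\rho\in[\varepsilon^{1/d},1]$ be a power of $2$, put $T=\rho\varepsilon^{-1/d}$, and let $0\le\kappa\le C_0$. For a closed dyadic cube $Q$ of side $\rho$, let $\mathcal B(Q)$ consist of the $p\in\mathcal P_D$, $\|p\|\le C_0$, for which there are a number $a$ and an $\varepsilon^{1/d}$-separated set $S\subset\Omega'\cap Q$ of at least $T^\kappa$ points with*

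$$g+p\ge a\ \text{ on }S,\qquad g+p\le a+C_0\varepsilon\Bigl(1+\frac{\operatorname{dist}(Y,Q)^2}{\rho^2}\Bigr)\ \text{ on }\Omega'.\tag{3}$$

*Then*

$$\sum_Q\operatorname{mes}\mathcal B(Q)\le C\,T^{\,\eta-\kappa^d/(d-1)!},$$

*where $C$ depends only on $m,d,D,C_0,\eta$.*

*Proof.* 1) *Choice of a base point.* Let $b$ be a large integer and $r_i=b^i\varepsilon^{1/d}$. Let $I$ be the least index with $r_I\ge\rho$, so that $T\le b^I<bT$.

Take $p\in\mathcal B(Q)$ with its set $S$, and enclose $Q$ in a cube of side $r_I$. For $i=I,\dots,1$, partition the current cube into $b^m$ cubes of side $r_{i-1}$. Let $b_i$ be the number of these that meet $S$, and pass to one that contains the most points of $S$. The last cube contains a bounded number of points, so

$$T^\kappa\le C\,b_1\cdots b_I.$$

Choose $y'\in S$ in the last cube, and $y\in\sqrt\varepsilon\,\mathbb Z^m$ with $|y-y'|\le\sqrt{m\varepsilon}$.

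The closed ball $U_i$ with center $y$ and radius $2\sqrt m\,r_i$ contains an $r_{i-1}$-separated subset of $S$ with at least $2^{-m}b_i$ points. Put $\delta=1/(2\sqrt m\,b)$. Let $k_i$ be the largest $k\in\{1,\dots,m\}$ with $2^{-m}b_i>C_1\delta^{1-k}$, and put $k_i=0$ if there is none. Then $b_i\le C_2b^{k_i}$, with $C_2\ge1$ independent of $b$. Hence

$$\sum_{i=1}^I k_i\ge I(\kappa-\log_bC_2)-C.$$

Fix $b$ sufficiently large. Jensen's inequality for $k\mapsto k^d$ then gives

$$d\sum_{i=1}^I\nu(k_i)\ge I\Bigl(\frac{\kappa^d}{(d-1)!}-\frac\eta2\Bigr)-C.\tag{4}$$

Let $\mathcal B(Q,y)$ consist of the $p\in\mathcal B(Q)$ for which $a$ and $S$ can be chosen with two further properties:

- $S$ has a point $y'$ within $\sqrt{m\varepsilon}$ of $y$;
- for some integers $k_i\in[0,m]$ satisfying (4), the set $S\cap U_i$ has an $r_{i-1}$-separated subset of more than $C_1\delta^{1-k_i}$ points whenever $k_i\ge1$.

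These are closed conditions on finitely many points, so the sets $\mathcal B(Q,y)$ are compact. We have shown that they cover $\mathcal B(Q)$. Since $\rho\ge\sqrt\varepsilon$, for each $y$ only boundedly many of them are nonempty.

Expand $p$ in powers of $Y-y$. The nonconstant coefficients are bounded, and they are coordinates on $\mathcal P_D$ with Jacobian $1$. Denote by $\xi=\nabla p(y)$ the linear part and by $A\in H$ the part of degree $d$.

2) *The measure of the admissible forms $A$.* Fix $Q$, $y$ and all the coefficients except $A$. Let $L$ be a large integer. For each sequence $(k_i)$, some residue class $J\subset\{1,\dots,I\}$ modulo $L$ satisfies

$$L\sum_{i\in J}\nu(k_i)\ge\sum_{i=1}^I\nu(k_i).$$

Fix $J$ and the $k_i$, $i\in J$. There are at most $L(m+1)^{I/L+1}$ choices.

By (3), the points of $S\cap U_i$ are $C_3\varepsilon$-optimal for $g+p$ on $\Omega'\cap U_i$. Rescale $U_i$ to the unit ball and divide the function by $C_3\varepsilon$. This multiplies $A$ by a constant times $b^{di}$. By Lemma 1, the admissible $A$ in any ball of radius $b^{-d(i-L)}$ are covered by

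$$C_4\,b^{dL(\dim H-\nu(k_i))}$$

balls of radius $b^{-di}$, where $C_4\ge1$ does not depend on $L$. For $k_i=0$ this is trivial.

Apply this for $i\in J$ in increasing order. The initial cover has bounded total volume, and each step multiplies the total volume by at most $C_4b^{-dL\nu(k_i)}$. Sum over the choices and use (4). The admissible $A$ then have measure at most

$$C\bigl((m+1)C_4\bigr)^{I/L}\,T^{\,\eta/2-\kappa^d/(d-1)!}\le C\,T^{\,\eta-\kappa^d/(d-1)!},\tag{5}$$

once $L$ is fixed sufficiently large.

3) *Summation over $y$.* Let $\Xi(y)$ be the set of values of $\xi$ on $\bigcup_Q\mathcal B(Q,y)$. Since $\varepsilon\le\rho^2$, (3) and Taylor's formula for $p$ show that each $\xi\in\Xi(y)$, with its point $y'$, satisfies

$$g(Y)-g(y')+(\xi,Y-y')\le C_5(\varepsilon+|Y-y'|^2),\qquad Y\in\Omega'.\tag{6}$$

We use Minty's change of variables [13]. Suppose that $\xi_1+4C_5y_1=\xi_2+4C_5y_2$, where $\xi_1\in\Xi(y_1)$ and $\xi_2\in\Xi(y_2)$. Adding the two inequalities (6), taken at $Y=y_2'$ and $Y=y_1'$, gives

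$$4(y_2-y_1,\,y_2'-y_1')\le2(\varepsilon+|y_2'-y_1'|^2).$$

Hence $|y_1-y_2|\le C\sqrt\varepsilon$. The translates $\Xi(y)+4C_5y$ therefore overlap with bounded multiplicity. They also lie in a bounded set, so $\sum_y\operatorname{mes}\Xi(y)\le C$. Together with (5) and Fubini's theorem, this proves the lemma. ∎

*Proof of Theorem 1.* Restrict $p$ to a ball. Take $\kappa$ with $\kappa^d/d!>n$, and put $\rho=1$, $Q=[0,1]^m$.

Suppose that $N(R_\varepsilon(X),\varepsilon^{1/d})>\varepsilon^{-\kappa/d}$ for some $X\in B$. Then $R_\varepsilon(X)$ contains an $\varepsilon^{1/d}$-separated set of at least $T^\kappa$ points. These points are $C\varepsilon$-optimal at the nearest point $X'$ of an $\varepsilon$-net of $B$. So $p\in\mathcal B(Q)$ for $g=f(X',\cdot)$.

The net has $O(\varepsilon^{-n})$ points. By Lemma 2, the set of such $p$ has measure at most $C\varepsilon^{\kappa^d/d!-n-\eta}$. For small $\eta$ this is summable when $\varepsilon$ runs through the powers of $1/2$. The Borel–Cantelli lemma and the monotonicity of $R_\varepsilon$ in $\varepsilon$ complete the proof. ∎

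**§ 3.** The factor $\varepsilon^{-n}$ from the net is too large for Theorem 2. For a cluster of diameter $\rho\le\varepsilon^{1/3}$ we shall reduce it almost to $\rho^{-n}$. To do so we find several thin slices of the cluster, each containing many points, and tilt them independently by a quadratic perturbation. The choice of $Q$ below is a form of Wolff's two-ends reduction [14], and the use of slices is suggested by the Kakeya problem [15].

In this section $\varepsilon$ runs through the powers of $1/64$ and is sufficiently small.

**Lemma 3.** *Let $j\ge1$ be an integer and $\gamma>2j/3$. Let $S$ be a $\sqrt\varepsilon$-separated set of at least $\varepsilon^{-\gamma}$ points in a dyadic cube of side $\varepsilon^{1/3}$. Then there are a dyadic cube $Q$ of side $\rho\in[\sqrt\varepsilon,\varepsilon^{1/3}]$, a coordinate projection $\pi:E_m\to E_j$, and points $s_0,\dots,s_j\in\varepsilon\mathbb Z^j$ with the following properties. The simplex with vertices $s_i$ has diameter at most $C\rho$ and volume at least $c\rho^j$. Each slab $\{Y\mid \|\pi Y-s_i\|_\infty\le\varepsilon\}$ contains at least $c\,\varepsilon^{2j/3-\gamma}$ points of $S\cap Q$.*

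*Proof.* Since $\#S\le C\varepsilon^{-m/6}$, we have $j<m$. Among dyadic cubes with side $\rho\in[\sqrt\varepsilon,\varepsilon^{1/3}]$, choose $Q$ maximizing $\#(S\cap Q)/\rho^j$. Then

$$M:=\#(S\cap Q)\ge\rho^j\varepsilon^{-j/3-\gamma}\ge\varepsilon^{j/6-\gamma}.\tag{7}$$

In particular $M\to\infty$, and hence $\rho/\sqrt\varepsilon\to\infty$, as $\varepsilon\to0$.

Fix a small power $\sigma$ of $1/2$. By maximality, a dyadic cube of side $\sigma\rho$ contains at most $\sigma^jM$ points of $S$. The $\sigma\rho$-neighborhood of an affine subspace of dimension less than $j$ meets at most $C\sigma^{1-j}$ such subcubes of $Q$. It therefore contains at most $C\sigma M<M/2$ points of $S\cap Q$.

For each $\pi$, at most $(2\rho/\varepsilon)^j$ of the sets $\pi^{-1}(s+[0,\varepsilon)^j)$, $s\in\varepsilon\mathbb Z^j$, meet $Q$. Discard each point of $S\cap Q$ that lies, for some $\pi$, in such a set with fewer than $cM(\varepsilon/\rho)^j$ points of $S\cap Q$. For small $c$, at least $M/2$ points remain.

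Among the remaining points choose $y_0,\dots,y_j$, each at distance at least $\sigma\rho$ from the affine hull of its predecessors. By the Cauchy–Binet formula, some projection $\pi$ of their simplex has volume at least $c\rho^j$. Take $s_i\in\varepsilon\mathbb Z^j$ with $\pi y_i\in s_i+[0,\varepsilon)^j$. Since $\varepsilon=o(\rho)$, the simplex of the $s_i$ is as required. The count of points in the slabs follows from (7). ∎

*Proof of Theorem 2.* Restrict $p$ to a ball $\mathcal U\subset\mathcal P_D$. Fix $\eta>0$ and put

$$j=\lfloor n^{1/4}\rfloor,\qquad \theta=\frac n{j+1}+j(j+1),\qquad \alpha=\Bigl(\frac n{18}+\frac\theta6+\eta\Bigr)^{1/2},\qquad \gamma=\alpha+\frac{2j}3+\eta.$$

Call $p\in\mathcal U$ *bad* if, for some $X\in B$, the set $R_\varepsilon(X)$ of $f+p$ has a $\sqrt\varepsilon$-separated subset of at least $\varepsilon^{-\gamma}$ points in one dyadic cube of side $\varepsilon^{1/3}$. We shall show that the bad $p$ have measure $O(\varepsilon^{\eta})$.

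1) *Fixing the slabs.* For each bad $p$, Lemma 3 supplies data $(\rho,\pi,s_0,\dots,s_j)$. The number of possible data is at most

$$C\varepsilon^{-j(j+1)}\log(1/\varepsilon).\tag{8}$$

Fix one choice, and let $\Omega_i$ be the part of $\Omega$ in the $i$-th slab. Write

$$\rho=\varepsilon^w,\qquad T=\rho/\sqrt\varepsilon,\qquad \kappa=\frac{\alpha}{1/2-w}.$$

Then $1/3\le w<1/2$ and $T^\kappa=\varepsilon^{-\alpha}$. A cube of side $\rho$ holds at most $CT^m$ separated points, so $\kappa\le m+1$.

Let $\mathcal E_i(X,\Lambda)$ consist of the $p\in\mathcal P_D$ with the following property: in some dyadic cube of side $\rho$ there is a $\sqrt\varepsilon$-separated set of at least $T^\kappa$ points that are $\Lambda\varepsilon$-optimal for $f(X,\cdot)+p$ on $\Omega_i$. Let $\mathcal N$ be an $\varepsilon$-net of $B$ with $O(\varepsilon^{-n})$ points. For a suitable constant $\Lambda$, every bad $p$ with the fixed data belongs to

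$$\mathcal F=\mathcal U\cap\bigcup_{X\in\mathcal N}\ \bigcap_{i=0}^j\mathcal E_i(X,\Lambda).$$

2) *Independent tilts.* Let $\lambda_0,\dots,\lambda_j$ be the barycentric coordinates in $E_j$ with respect to $s_0,\dots,s_j$. They are affine functions with coefficients $O(1/\rho)$. Let $t_0,\dots,t_j$ be independent and uniformly distributed in the ball $|t|\le\rho$ of $E_m$, and put

$$q(Y)=\sum_{i=0}^j\lambda_i(\pi Y)\,(t_i,Y).$$

This is a random element of $\mathcal P_2$ with bounded coefficients, and

$$q(Y)=(t_i,Y)+O(\varepsilon)\qquad\text{on }\Omega_i.$$

Suppose that $p+q\in\mathcal F$. Then $p$ lies in a fixed larger ball $\mathcal U'$. Moreover, for some $X\in\mathcal N$ and a fixed larger constant $\Lambda'$, we have $p+(t_i,\cdot)\in\mathcal E_i(X,\Lambda')$ for all $i$. For fixed $p$ and $X$ these $j+1$ events are independent. Put

$$\mu(p)=\max_{i}\max_{X\in\mathcal N}\operatorname{Prob}\{p+(t_i,\cdot)\in\mathcal E_i(X,\Lambda')\}.$$

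Then

$$\operatorname{Prob}\{p+q\in\mathcal F\}\le\min\{1,\,C\varepsilon^{-n}\mu(p)^{j+1}\}\le C\varepsilon^{-n/(j+1)}\mu(p).$$

Integrating in $p$ and using the translation invariance of Lebesgue measure, we get

$$\operatorname{mes}\mathcal F\le C\varepsilon^{-n/(j+1)}\int_{\mathcal U'}\mu(p)\,dp.\tag{9}$$

3) *Passage to a coarse net.* Take a $\rho$-net of $B$ with $O(\rho^{-n})$ points, and let $X_0$ be its point nearest to $X$. Since $f\in C^3$, the first and second derivatives of $\psi=f(X,\cdot)-f(X_0,\cdot)$ are $O(\rho)$. Let $Q\subset[0,1]^m$ be a dyadic cube of side $\rho$, and let $z$ be the gradient of $\psi$ at its center. Then $|z|\le C\rho$. Because $\rho^3\le\varepsilon$,

$$\psi(Y)=\text{const}+(z,Y)+O\Bigl(\varepsilon\Bigl(1+\frac{\operatorname{dist}(Y,Q)^2}{\rho^2}\Bigr)\Bigr),\qquad Y\in\Omega.$$

Let $\mathcal B_{i,X_0}(Q)$ be the set of Lemma 2 for $d=2$, $\Omega'=\Omega_i$, $g=f(X_0,\cdot)$ and a sufficiently large $C_0$. If $p\in\mathcal U'$, $|t|\le\rho$ and $p+(t,\cdot)\in\mathcal E_i(X,\Lambda')$ by virtue of the cube $Q$, then

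$$p+(t+z,\cdot)\in\mathcal B_{i,X_0}(Q).$$

The vector $z$ depends on $X$ and $Q$, but not on $t$. Therefore

$$\mu(p)\le C\rho^{-m}\sum_{i,X_0,Q}\operatorname{mes}\{t\mid |t|\le C\rho,\ p+(t,\cdot)\in\mathcal B_{i,X_0}(Q)\}.$$

Integrating in $p$ and applying Lemma 2, we obtain

$$\int_{\mathcal U'}\mu(p)\,dp\le C\rho^{-n}T^{\eta-\kappa^2}\le C\varepsilon^{\alpha^2/(1/2-w)-nw-\eta}.\tag{10}$$

4) *Conclusion.* For $1/3\le w<1/2$ we have $w(1/2-w)\le1/18$ and $1/2-w\le1/6$. Hence

$$\frac{\alpha^2}{1/2-w}\ge nw+\theta+6\eta.$$

By (8), (9) and (10), the bad $p$ have measure at most $C\varepsilon^{5\eta}\log(1/\varepsilon)$. By the Borel–Cantelli lemma, almost every $p$ is bad for only finitely many $\varepsilon$.

By Theorem 1 with $d=3$, for almost every $p$ and all small $\varepsilon$, each set $R_\varepsilon(X)$ meets at most $\varepsilon^{-(6n)^{1/3}/3-\eta}$ dyadic cubes of side $\varepsilon^{1/3}$. Its part in each of them is covered by $\varepsilon^{-\gamma}$ balls of radius $\sqrt\varepsilon$. Intermediate values of $\varepsilon$ are handled by monotonicity. Letting $\eta\to0$ along a sequence gives

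$$\beta(f+p)\le\frac{(6n)^{1/3}}3+\frac{2j}3+\Bigl(\frac n{18}+\frac\theta6\Bigr)^{1/2}.$$

Since $\theta\le3n^{3/4}$, the last term is at most $\sqrt{2n}/6+(\sqrt{18}/4)\,n^{1/4}$. This proves (1). ∎

**Remark 2.** Only the differences $f(X,\cdot)-f(X_0,\cdot)$ were differentiated. Theorems 1 and 2 therefore remain true when any continuous function of $Y$ is added to $f$.

**§ 4.** We turn to lower bounds and to interior maxima.

*Proof of Theorem 3.* Let $X\mapsto P_X$ be a linear map of $E_n$ onto the space $\mathcal P_2$ in $k$ variables, which has dimension $k(k+3)/2$. Put

$$f_0(X,Y)=P_X(Y)-(Y_1+\dots+Y_k)^3.$$

Let $f$ be within a small distance $\sigma$ of $f_0$ in $C^3$. The map sending $X$ to the Taylor terms of orders $1$ and $2$ of $f(X,\cdot)$ at $Y=0$ is $C^1$-close to $X\mapsto P_X$. It therefore vanishes at some $X\in B$. At this point

$$f(X,Y)-f(X,0)=-(Y_1+\dots+Y_k)^3+O(\sigma|Y|^3),$$

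which lies between $-C|Y|^3$ and $0$ on $\Omega$. Hence $R_\varepsilon(X)\supset[0,c\varepsilon^{1/3}]^k$, and $\beta(f)\ge k/6$. Finally, $(k+1)(k+4)>2n$ gives $k>\sqrt{2n}-5/2$. ∎

**Remark 3.** The condition $D\ge3$ in Theorem 2 is needed for large $n$. If $f=P_X(Y)$ on $[0,1]^k$, every small $p\in\mathcal P_2$ is cancelled at some $X$, so $\beta(f+p)=k/2$. Thus for $D=2$ the bound $\sqrt{2n}/2$ of Theorem 1 is sharp to within $5/4$. In the same way, small linear perturbations of $f=(X,Y)$ on $[0,1]^n$ leave $\beta=n/2$.

In Theorem 3 the maximum is at a corner. At an interior maximum the cubic terms must vanish along with the quadratic ones, and the exponent is much smaller. Put

$$n_k=\binom{k+1}2+\binom{k+2}3,$$

and let $K$ be the largest $k$ with $n_k\le n$. Then $(6n)^{1/3}-3<K\le(6n)^{1/3}$.

**Theorem 4.** *Let $f\in C^4$ and $D\ge4$. For almost every $p\in\mathcal P_D$ the following holds: if all maximizers of $f(X,\cdot)+p$ are interior points of $\Omega$ for all $X\in B$, then*

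$$\beta(f+p)\le\frac K4+\frac{(24n)^{1/4}}4.$$

*If $n\ge2$ and $\Omega$ is the unit ball of $E_K$, there is a nonempty $C^4$-open set of functions $f$ that have only interior maximizers and satisfy $\beta(f)\ge K/4$.*

*Proof.* At an interior maximizer the gradient vanishes, and the cubic Taylor term vanishes on the kernel of the Hessian. The $3$-jets with these properties and with a kernel of dimension $k$ form a submanifold of codimension $m+n_k$. The map sending $(X,Y,p)$ to the $3$-jet of $f(X,\cdot)+p$ at $Y$, without its constant term, is a $C^1$ submersion. The preimage of the submanifold thus has dimension $\dim\mathcal P_D+n-n_k$. If $k>K$, its projection to $\mathcal P_D$ has measure zero.

So for almost every $p$, the kernel at every interior maximizer $(X_0,Y_0)$ has dimension $k\le K$. Write $Y=(u,v)$, with $u$ along the kernel. Near $(X_0,Y_0)$ the function $f+p$ is strongly concave in $v$, and its maximizer $v(X,u)$ is Lipschitz. The points of $R_\varepsilon(X)$ in this neighborhood satisfy $|v-v(X,u)|\le C\sqrt\varepsilon$. Those lying in one ball of radius $\varepsilon^{1/4}$ are therefore covered by $C\varepsilon^{-K/4}$ balls of radius $\sqrt\varepsilon$.

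By compactness, for small $\varepsilon$ finitely many such neighborhoods contain all pairs $(X,Y)$ with $X\in B$ and $Y\in R_\varepsilon(X)$. Theorem 1 with $d=4$ now gives the upper bound.

For the lower bound put $G(Y)=|Y|^4$ on $E_K$. Let $W$ be a complement in $\mathcal P_3$ to the $K$-dimensional space of directional derivatives of $G$. Then $\dim W=n_K\le n$. Put $f_0=P_X-G$, where $X\mapsto P_X$ maps $E_n$ linearly onto $W$ and $|P_X(Y)|\le1/4$ on $B\times\Omega$. All maximizers of $f_0$, and of functions close to it, are interior.

Consider the map sending $(X,Y)$ to the Taylor terms of orders $1,2,3$ of $f_0(X,\cdot)$ at $Y$. It vanishes at the origin. Its derivative there is $(X,V)\mapsto P_X-\partial_VG$, which is onto $\mathcal P_3$. Hence, for $f$ within a small distance $\sigma$ of $f_0$ in $C^4$, the corresponding map vanishes at some $(X,Y_0)$ near the origin. Then

$$f(X,Y)-f(X,Y_0)=-(1+O(\sigma))\,|Y-Y_0|^4\qquad\text{on }\Omega.$$

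So $R_\varepsilon(X)$ contains a ball of radius $c\varepsilon^{1/4}$, and $\beta(f)\ge K/4$. ∎

**§ 5.** Let $\Psi_\varepsilon(X)$ be the stationarity function of [1]. It equals minus the distance from the origin to the convex hull of the gradients $\partial f(X,Y)/\partial X$, $Y\in R_\varepsilon(X)$.

We count evaluations of $f$ and of its first derivatives. Bounds for the first and second derivatives are assumed known. Operations on the known set $\Omega$, such as maximizing a linear function over its intersection with a cube, are not counted.

**Theorem 5.** *Let $f\in C^2$ and $\beta'>\beta(f)$, and suppose that $\{X\mid\varphi(X)\le\varphi(X_1)\}\subset B$. Starting from $X_1$, one can find a point $X$ with $\Psi_{C\varepsilon}(X)\ge-C\sqrt\varepsilon$ in $O(\varepsilon^{-\beta'-3/2})$ evaluations.*

*Proof.* At a given $X$ use the usual branch-and-bound scheme, starting from $[0,1]^m$. For a dyadic cube $Q$ of side $h$ that meets $\Omega$, linearize $f(X,\cdot)$ at the center of $Q$. The error on $Q$ is at most $C_6h^2$. Let $u(Q)$ be the maximum of the linearization on $\Omega\cap Q$, attained at $Y_Q$. Discard the cubes with

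$$u(Q)<\max_{Q'}u(Q')-2C_6h^2-\varepsilon,$$

where $Q'$ runs over the current cubes. Subdivide the others, and stop when $h\le\sqrt\varepsilon$.

At each level the surviving cubes cover $R_\varepsilon(X)$, and their points $Y_Q$ lie in $R_{\varepsilon+4C_6h^2}(X)$. So there are $O(h^{-2\beta'})$ of them. The total work is $O(\varepsilon^{-\beta'})$, uniformly in $X\in B$.

Let $V$ be the shortest vector in the convex hull of the gradients $\partial f(X,Y_Q)/\partial X$ over the final cubes, and let $C_7$ be a large constant. If $|V|\le C_7\sqrt\varepsilon$, the point $X$ is as required. Otherwise

$$\Bigl(\frac{\partial f(X,Y)}{\partial X},\frac V{|V|}\Bigr)\ge\sqrt\varepsilon\qquad\text{for all }Y\in R_\varepsilon(X).$$

Make a step of length $c\varepsilon$ in the direction $-V$. For small $c$ and $\varepsilon$, it lowers each value $f(X,Y)$, $Y\in R_\varepsilon(X)$, by at least $c\varepsilon^{3/2}/2$. It leaves all the other values below $\varphi(X)-\varepsilon/2$. Hence the iterates stay in $B$, and there are $O(\varepsilon^{-3/2})$ steps. ∎

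**Remark 4.** By Theorems 2 and 5, after almost any cubic perturbation of a $C^3$ problem whose initial level set lies in $B$, the number of evaluations is at most $\varepsilon^{-\sqrt{2n}/6-O(n^{1/3})}$ for small $\varepsilon$. A uniform grid on a set with interior takes about $\varepsilon^{-m/2}$ evaluations at each step. Only the exponent is free of $m$: the constants depend on $f$, $p$, $\Omega$ and $m$. I do not claim that the lower-order terms in Theorems 2 and 4 are sharp.
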